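\documentclass[10pt,conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{Thm}{Theorem}
\newtheorem{Pro}[Thm]{Proposition}

\begin{document}

\title{A Direct Proof of the Column-Weight Bound on Pseudo-Weight
for Codes without Four-Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
If the Tanner graph of a binary linear code has no four-cycle and
every column of the parity-check matrix has weight at least $m$, then
the minimum pseudo-weight on the Gaussian channel is at least $m+1$.
The earlier proofs known to us first bound the individual entries of
a pseudo-codeword and then deduce a bound on its norm. We remove the
first stage. What remains is one chain of three inequalities, one for
each hypothesis, obtained by sorting the terms of a square according
to the parity checks. The ingredients are known, and the saving over
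the shortest earlier argument is one lemma. The chain also gives a
short proof of the known characterization of equality. It extends to
groups of checks with bounded overlap, where the corresponding bound
on the entries can be false.
\end{abstract}

\section{Introduction}

The errors of the linear programming (LP) decoder of
Feldman~\cite{Fel03} are caused by pseudo-codewords, which Koetter and
Vontobel~\cite{KV03} also obtained from graph covers. On the additive
white Gaussian noise (AWGN) channel, the most harmful pseudo-codewords
are those of small pseudo-weight~\cite{Wib96,FKKR01}. Hence one would
like lower bounds on the pseudo-weight that can be read from the
parity-check matrix.

Chaichanavong and Siegel~\cite[Theorem~3]{CS05} proved such a bound:
if no two columns share more than one $1$, the minimum pseudo-weight
exceeds the minimum column weight by at least one. This is also the
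girth-six case of the tree bound of Kelley, Sridhara, Xu, and
Rosenthal~\cite{KSXR04,KS07}. Xia and Fu~\cite{XF06a,XF06b} determined
when equality holds.

In this paper we prove the theorem, in its full generality, without
any intermediate result. The closest earlier work is a short proof for
projective-plane codes by Smarandache and Wauer~\cite{SW05}. We start
from the same expansion as they do, and we dispense with their lemma
on the entries of a pseudo-codeword by estimating one check at a time,
in the manner of Vontobel and Koetter~\cite{VK04}.
Sections~\ref{Sec:cone} and~\ref{Sec:pw} contain only definitions.
Section~\ref{Sec:bounds} reviews the earlier proofs, gives the direct
one, and then applies it to the case of equality and to groups of
checks.

\section{The Fundamental Cone}
\label{Sec:cone}

Let $H$ be a binary parity-check matrix with $n$ columns, and write
$U(h)$ for the support of a row $h$. Rows need not be independent, and
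repeated rows are counted separately. A $0$-$1$ vector is a codeword
when its support meets every $U(h)$ in an even number of positions.

The {\em fundamental cone} $K$ of $H$~\cite{KV03,Fel03} consists of
the vectors $x \in \mathbb{R}^n$ with nonnegative entries such that
\begin{equation}
\label{eq:cone}
\sum_{j \in U(h) \setminus \{i\}} x_j \geq x_i
\end{equation}
for every row $h$ and every $i \in U(h)$. Its elements are called
{\em pseudo-codewords}.

\section{Pseudo-Weight}
\label{Sec:pw}

Write $\mathbf{1}$ for the all-ones vector and $\|\cdot\|$ for the
Euclidean norm. The AWGN {\em pseudo-weight}~\cite{Wib96,FKKR01} of a
nonzero $x \in K$ is
$$
p(x) = \frac{(\mathbf{1}^Tx)^2}{\|x\|^2}.
$$
For a positive multiple of a $0$-$1$ vector, this is the size of the
support. No other channel is considered below.

The {\em minimum pseudo-weight} may be defined by minimizing $p$
either over the generators of $K$ or over all of its nonzero vectors.
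We will bound $p(x)$ for every nonzero $x \in K$, which covers both
definitions.

\section{Lower Bounds on Pseudo-Weight}
\label{Sec:bounds}

Suppose that no two columns of $H$ share more than one $1$, and let
$m$ be the minimum column weight. The earlier proofs that we know
begin by fixing a position $i$ and examining the checks that contain
it. This leads to the {\em entry bound}
\begin{equation}
\label{eq:entry}
(m+1)\,x_i \leq \mathbf{1}^Tx \qquad \mbox{for } x \in K.
\end{equation}
They differ in how they pass from~(\ref{eq:entry}) to $p(x)$.
Chaichanavong and Siegel~\cite{CS05} maximize $\|x\|^2$ over a slice
of a box by an exchange algorithm. Kelley and Sridhara~\cite{KS07}
work with a largest entry, for which
$p(x) \geq \mathbf{1}^Tx / \max_i x_i$. Smarandache and
Wauer~\cite[Lemma~3.1 and Theorem~3.2]{SW05} insert~(\ref{eq:entry})
into the expansion of $(\mathbf{1}^Tx)^2 - \|x\|^2$. They treat only
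projective planes, but their argument carries over to the general
case. The proof below does not use~(\ref{eq:entry}).

\subsection{Direct Proof of the Column-Weight Bound}

\begin{Thm}[{\cite[Theorem~3]{CS05}}] \label{Thm:main}
Suppose that no two columns of $H$ share more than one $1$ and that
every column has weight at least $m$. Then $p(x) \geq m+1$ for every
nonzero $x \in K$.
\end{Thm}

\begin{IEEEproof}
The difference $(\mathbf{1}^Tx)^2 - \|x\|^2$ is the sum of the
nonnegative products $x_ix_j$ over ordered pairs $i \neq j$. Thus
\begin{align}
(\mathbf{1}^Tx)^2 - \|x\|^2
 &\geq \sum_h \sum_{i \in U(h)} x_i
       \sum_{j \in U(h) \setminus \{i\}} x_j \label{eq:a}\\
 &\geq \sum_h \sum_{i \in U(h)} x_i^2 \label{eq:b}\\
 &\geq m\,\|x\|^2, \label{eq:c}
\end{align}
where~(\ref{eq:a}) holds because a pair lies in at most one $U(h)$,
(\ref{eq:b}) because $x$ satisfies~(\ref{eq:cone}), and~(\ref{eq:c})
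because a position lies in at least $m$ of the $U(h)$.
Divide by $\|x\|^2$.
\end{IEEEproof}

\medskip
Three remarks relate this proof to earlier work.
\begin{itemize}
\item Step~(\ref{eq:b}) says that a single check has pseudo-weight at
least two:
\begin{equation}
\label{eq:row}
\Bigl(\sum_{i \in U(h)} x_i\Bigr)^2 \geq 2 \sum_{i \in U(h)} x_i^2.
\end{equation}
This inequality, and the idea of summing it over the rows, come from
the eigenvalue bound of Vontobel and Koetter~\cite{VK04} for regular
codes; see also~\cite[Lemmas~4.1 and~4.2]{SF08}. Here the count of
pairs~(\ref{eq:a}) takes the place of their spectral estimate.

\item The chain contains the same terms as the argument of~\cite{SW05}
extended to general $H$, but they are grouped by check instead of by
position. That argument is already short, so the gain in length over
it is small. The simplification is that the lemma~(\ref{eq:entry})
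disappears, and each hypothesis is applied once, exactly as stated.

\item The proof needs less than the earlier ones. All that it uses
about $x$ is nonnegativity and one inequality~(\ref{eq:row}) per row,
and these do not imply the entry bound. For instance, with
$H = (1\;1\;1)$, the vector $(4,1,1)$ satisfies~(\ref{eq:row}) and has
$(\mathbf{1}^Tx)^2/\|x\|^2 = 2$, but it violates~(\ref{eq:entry}).
\end{itemize}

\subsection{The Case of Equality}

The next result is due to Xia and Fu~\cite{XF06a}. The proofs
in~\cite{XF06b}, which also cover other girths, first identify the
extremal vectors of the box problem and then verify the parity checks
by a separate count. In the present setting both facts can be read
from the chain.

\begin{Pro} \label{Pro:equality}
Under the hypotheses of Theorem~\ref{Thm:main}, a nonzero $x \in K$
has $p(x) = m+1$ if and only if it is a positive multiple of a
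codeword of Hamming weight $m+1$.
\end{Pro}

\begin{IEEEproof}
Such a multiple has pseudo-weight $m+1$. Conversely, let $p(x) = m+1$
and let $S$ be the support of $x$. Then~(\ref{eq:a}) and~(\ref{eq:b})
are equalities term by term. By~(\ref{eq:b}), each nonzero entry of
$x$ in $U(h)$ is half of $\sum_{j \in U(h)} x_j$. So $U(h)$ contains
either no nonzero entry or exactly two, which are equal. In
particular, $S$ is the support of a codeword. By~(\ref{eq:a}), any two
positions of $S$ lie in a common $U(h)$. Hence $x$ is constant on $S$,
and $|S| = p(x) = m+1$.
\end{IEEEproof}

\subsection{Bound from Groups of Checks}

Since a check enters the proof only through its pseudo-weight, it can
be replaced by a group of checks. Partition the rows of $H$ into
groups. For a group $g$, let $U_g$ be the union of the supports of its
rows, and let $H_g$ be the submatrix formed by these rows and the
columns in $U_g$.

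\begin{Pro} \label{Pro:groups}
Let $\delta \geq 1$ and $\lambda \geq 1$. Suppose that every position
lies in at least $m$ of the sets $U_g$, that any two positions lie
together in at most $\lambda$ of them, and that every nonzero
pseudo-codeword of each $H_g$ has pseudo-weight at least $\delta$.
Then every nonzero $x \in K$ satisfies
$$
p(x) \geq 1 + \frac{m(\delta-1)}{\lambda}.
$$
\end{Pro}

\begin{IEEEproof}
The restriction $x^{(g)}$ of $x$ to $U_g$ is a pseudo-codeword of
$H_g$, so $(\mathbf{1}^Tx^{(g)})^2 \geq \delta\|x^{(g)}\|^2$, even
when $x^{(g)} = 0$. Counting the products $x_ix_j$ as before,
\begin{align*}
\lambda\bigl((\mathbf{1}^Tx)^2 - \|x\|^2\bigr)
 &\geq \sum_g \bigl((\mathbf{1}^Tx^{(g)})^2 - \|x^{(g)}\|^2\bigr)\\
 &\geq (\delta-1) \sum_g \|x^{(g)}\|^2\\
 &\geq (\delta-1)\,m\,\|x\|^2.
\end{align*}
Divide by $\lambda\|x\|^2$.
\end{IEEEproof}

\medskip
When each group is a single row, we may take $\delta = 2$
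by~(\ref{eq:row}). This gives the bound $1 + m/\lambda$, proved
in~\cite{XF06b} for integer $m/\lambda$ and in~\cite{ZSF11} for
partial designs. For $\lambda = 1$, the proposition resembles the
girth-six case of a bound of Kelley and
Sridhara~\cite[Theorem~3.2]{KS07} for generalized Tanner graphs. There
$\delta$ is the minimum distance of the local code, and each $x^{(g)}$
is required to be a nonnegative combination of local codewords. Here
$x^{(g)}$ may be any local pseudo-codeword.

We close with an example showing that the entry bound corresponding to
Proposition~\ref{Pro:groups} is false. Take as positions the nine
points of $\mathbb{Z}_3^2$ and one more position $\infty$. Each of the
six horizontal and vertical lines $\{a,b,c\}$ gives a group of two
rows, with supports $\{a,b\}$ and $\{b,c\}$. The nonzero local
pseudo-codewords are constant, so they have pseudo-weight $3$.

Each of the three lines $\{a,b,c\}$ of slope one gives a group of
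three rows, with supports $\{\infty,a,b\}$, $\{\infty,a,c\}$, and
$\{\infty,b,c\}$. This local matrix is the $3 \times 7$ parity-check
matrix of the Hamming code with its columns of weight one deleted.
Padding with zeros turns a local pseudo-codeword into a
pseudo-codeword of that $3 \times 7$ matrix, whose minimum
pseudo-weight is $3$~\cite{CS05},~\cite[Example~2.3]{ZSF11}.

Thus $m = \delta = 3$ and $\lambda = 1$, and
Proposition~\ref{Pro:groups} gives $p(x) \geq 7$ for all nonzero
$x \in K$. However, the vector with entry $2$ at $\infty$ and $1$
elsewhere lies in $K$, and it has
$7x_\infty = 14 > 11 = \mathbf{1}^Tx$.

\end{document}
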